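# Covering and packing on hypergraphs without long odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covering and packing integer programs with nonnegative weights whose 0/1 matrix has no odd cycle longer than $2K+1$. For fixed $K$ their integrality gaps are bounded by a constant, whatever the row sums, column sums and right-hand sides, and solutions within that constant can be found in polynomial time. For covering the constant is $O(K\log K)$, which is optimal up to the logarithm. As a consequence, the weighted König theorem holds for these matrices up to a factor polynomial in $K$.

## 1 Introduction

Around 1970 Berge extended bipartite graphs to hypergraphs by forbidding odd cycles [3]. These *balanced* hypergraphs satisfy König's theorem [4], and their set covering and set packing polyhedra are integral [10]. A decade later, bipartite graphs were extended in a second direction, to the class $\mathcal G(K)$ of graphs with no odd cycle longer than $2K+1$. Polynomial algorithms on $\mathcal G(K)$ were found for independent sets [13] and for cuts [11], and Kamiński [15] unified them through quadratic programming. Behind this work is a question of Grötschel and Nemhauser [11]: do problems that are easy without odd cycles remain manageable when short ones are allowed?

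Recent exact algorithms for restricted odd cycles [6, 9] concern graphs, or matrices with two nonzero entries per row. In this paper we take up the question for arbitrary 0/1 matrices. Let $\mathcal H(K)$ be the class of hypergraphs with no odd cycle longer than $2K+1$. It contains both $\mathcal G(K)$ and the balanced hypergraphs. For $K\ge2$ and nonnegative weights, we prove the following on $\mathcal H(K)$.

- Covering programs have integrality gap $O(K\log K)$, and packing programs have integrality gap $O(K^4\log^2K)$. Arbitrary integer right-hand sides and upper bounds are allowed. The rounding is deterministic and polynomial, with an exponent independent of $K$ (Theorem 9).
- The weighted transversal and matching numbers satisfy $\tau_w\le O(K^5\log^3K)\,\nu_w$ (Corollary 10).
- If there are no upper bounds and all right-hand sides are at least a sufficiently large constant times $K\varepsilon^{-2}\log(K/\varepsilon)$, both gaps are $1+O(\varepsilon)$ (Corollary 11).

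Both gaps can be $\Omega(K)$, and both programs are APX-hard already on $\mathcal H(0)$. So, unless P = NP, a constant factor is the best kind of guarantee available at this generality. We do not settle whether the case of unit right-hand sides can be solved exactly.

To our knowledge, no constant bound was known even for $K=1$. The theorem of Ding, Seymour and Winkler [8] bounds $\tau$ by a polynomial in $\nu$ of degree $O(K)$. The $\varepsilon$-net theorem [12] bounds the unweighted covering gap by $O(K)$ times the logarithm of the optimum. Quasi-uniform sampling [20, 5, 2] gives constant gaps when every subhypergraph has linearly many small edges, but this already fails for complete bipartite graphs.

Our main tool is a structure theorem (Theorem 4). It implies that every edge is a union of two pieces taken from short lists attached to the vertices, even when the hypergraph is dense. We then round the pieces instead of the edges.

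## 2 Covering and packing programs

Let $H=(V,E)$ be a finite hypergraph. A *cycle of length* $\ell\ge3$ consists of distinct vertices $v_1,\dots,v_\ell$ and edges $e_1,\dots,e_\ell$ such that
$$e_i\cap\{v_1,\dots,v_\ell\}=\{v_i,v_{i+1}\}\qquad(\text{indices modulo }\ell).$$
Equivalently, it is a submatrix of the incidence matrix of $H$ that is the incidence matrix of a graph cycle. The class $\mathcal H(K)$ is therefore closed under deleting edges, under taking the *trace* $H[U]=(U,\{e\cap U:e\in E\})$, and under transposing the incidence matrix.

The classes are nested, so we assume $K\ge2$ in all upper bounds. Constants in $O(\cdot)$ are absolute. We write $x(S)=\sum_{v\in S}x_v$.

Given $w\in\mathbb Q_{\ge0}^V$, $b\in\mathbb Z_{\ge0}^E$ and $u\in(\mathbb Z_{\ge0}\cup\{\infty\})^V$, the covering and packing programs are
$$\min\{w\cdot x:\ x(e)\ge b_e\ (e\in E),\ 0\le x\le u,\ x\in\mathbb Z^V\},\tag{1}$$
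$$\max\{w\cdot x:\ x(e)\le b_e\ (e\in E),\ 0\le x\le u,\ x\in\mathbb Z^V\}.\tag{2}$$
We assume that the linear relaxation under consideration has a finite optimum. With $b=1$, these are weighted SET-COVER and weighted SET-PACKING.

Every hypergraph on $2K+2$ vertices belongs to $\mathcal H(K)$. Take $w=b=1$. If the edges are all the $(K+2)$-subsets, then (1) has optimum $K+1$ and its relaxation has optimum less than 2. If the edges are all the pairs, then (2) has optimum 1 and its relaxation has optimum $K+1$. Thus both gaps can be $\Omega(K)$.

**Lemma 1.** *Programs (1) and (2) are APX-hard on $\mathcal H(0)$, with $u=1$.*

**Proof.** Minimum vertex cover is APX-hard on cubic graphs [1]. Let $G$ be cubic, with $n$ vertices, $m$ edges and vertex cover number $t\ge n/2$. Give its vertices weight 1. Replace each edge $vv'$ by new vertices $y,p_1,p_2,p_3$ of weight 1, a new vertex $s$ of weight 2, and the following edges:

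- $\{v',y\}$, $\{s,p_1\}$, $\{s,p_2\}$, $\{s,p_3\}$, each with $b=1$;
- $\{v,y,s,p_1,p_2,p_3\}$, with $b=3$.

No cycle contains $p_i$, because one of the two edges at $p_i$ contains the other. Hence no cycle contains $s$. The trace on the remaining vertices consists of singletons and the 1-subdivision of $G$, so the hypergraph is balanced.

Given $x_v$ and $x_y$, the cheapest feasible choice on $s,p_1,p_2,p_3$ costs $3-x_vx_y$. Minimizing also over $x_y\ge 1-x_{v'}$, the five new vertices cost $3+(1-x_v)(1-x_{v'})$. So (1) has optimum $3m+t=O(t)$, and a solution with additive error $\Delta$ yields a vertex cover of size at most $t+\Delta$.

Substituting $1-x$ for $x$ gives an instance of (2) with optimum $n+3m-t=O(t)$ and the same additive errors. ∎

The classical theory of balanced hypergraphs rests on 2-colourings, and these are lost already for $K=1$. Consider the example from [18]: the vertices form a complete $k$-ary tree with $k$ levels, and the edges are the sibling sets and the root-to-leaf paths. Every 2-colouring has a monochromatic edge, of size $k$.

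Yet every cycle in this example has length 3. Indeed, a cycle must use a path edge, say with cycle vertices $a$ above $v$. The other edge at $v$ avoids $a$, so it leads to a sibling $v'$ of $v$. The next edge is a path through $v'$, which contains $a$. For this reason the rounding in Section 4 controls errors on one side only.

## 3 Triples

A digraph *guards* a set of three vertices if some arc has both ends in that set. By the *out-degree* of a digraph we mean its maximum out-degree. In this section we guard all triples inside edges with a digraph of small out-degree. We use two published results.

- **Mader [17].** A graph of average degree at least $4c$ has a $c$-connected subgraph.
- **Jiang, Ma and Yepremyan [14].** There is a constant $c_0$ such that, for every $q\ge2$, every linear 3-uniform hypergraph of average degree at least $c_0q$ contains linear cycles of $q$ consecutive lengths.

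A hypergraph is *linear* if any two edges share at most one vertex. In a *linear cycle*, consecutive edges share one vertex, these shared vertices are distinct, and nonconsecutive edges are disjoint. A linear cycle is thus a cycle in our sense.

**Lemma 2.** *Suppose that a random digraph guards each triple of a family with probability at least $p$, and that each vertex has expected out-degree at most $d$. Then some digraph of out-degree at most $6d/p$ guards the whole family.*

**Proof.** Keep the arcs that occur with probability at least $p/6$. One of the six possible arcs of each triple is kept. ∎

**Lemma 3.** *Let $H\in\mathcal H(K)$, with $V$ partitioned into $X,Y,Z$. Let $G$ be the bipartite graph on $X\cup Y$ formed by the two-element edges of $H$ between $X$ and $Y$. Some digraph of out-degree $O(K)$ guards every edge $\{a,b,z\}$ of $H$ with $ab\in E(G)$ and $z\in Z$.*

**Proof.** We call $ab$ the *base* of the triple $\{a,b,z\}$. Put $c=2K+4$ and choose a root in each component of $G$. An edge $ab$ of $G$ is *open* if it lies in a $c$-connected subgraph $J$ of $G$ such that $G-\{a,b\}$ has a path from $J-\{a,b\}$ to the root. Paths may consist of a single vertex.

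The edges that are not open contain no $c$-connected subgraph $J$. Otherwise, take a shortest path from the root to $J$. Any edge of $J$ avoiding its last vertex would be open. By Mader's theorem, we can repeatedly remove a vertex of small degree and so orient these edges with out-degree less than $4c$. This guards all triples whose base is not open.

**Claim 1.** Let $ab$ and $a'b'$ be disjoint open edges in the same component. Then $G$ has two paths from $\{a,b\}$ to $\{a',b'\}$, of different parities and of length at least $2K$, each meeting $\{a,b,a',b'\}$ only in its ends.

*Proof of Claim.* Let $J,R$ and $J',R'$ be the subgraphs and paths that witness openness. We first show that, after possibly exchanging the two edges, $G-\{a,b\}$ has a path from $J-\{a,b\}$ to $\{a',b'\}$.

This is clear if $R$ meets $\{a',b'\}$, and it holds after the exchange if $R'$ meets $\{a,b\}$. In the remaining case, $R\cup R'$ avoids $a,b$ and joins $J-\{a,b\}$ to $J'-\{a,b\}$. The latter graph is connected and contains $a'$.

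Let $S$ be a shortest such path, say from $h\in V(J)$ to $a'$. It meets $J$ only in $h$, and it avoids $b'$. The graph $J-\{b,b'\}$ is $(2K+2)$-connected. In it, greedily grow a path of length $2K$ from $a$ that avoids $h$. Deleting the first $2K$ vertices of this path leaves the graph connected, so the path extends to $h$. In the same way we find a path of length at least $2K$ from $b$ to $h$ in $J-\{a,b'\}$.

Append $S$ to both paths. Their parities differ because $a$ and $b$ lie on opposite sides of $G$. ◇

Form a bipartite multigraph $M$ whose nodes are the vertices of $Z$ and the components of $G$. For each triple $\{a,b,z\}$ with an open base, join $z$ to the component containing $ab$. Two distinct edges of $M$ belong to the same block exactly when they lie on a common cycle. Here two parallel edges count as a cycle.

**Claim 2.** If two edges of $M$ belong to the same block and are incident with the same component $Q$, then their bases intersect.

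*Proof of Claim.* Suppose not. Let $z_1,Q_1,\dots,z_t,Q_t$ be a cycle of $M$ through both edges, with $Q_1=Q$. Let $T_i$ be the triple joining $z_i$ to $Q_i$ on this cycle, and let $T_i'$ be the one joining $Q_i$ to $z_{i+1}$.

For $i\ge2$, let $P_i$ be a shortest path in $Q_i$ from the base of $T_i$ to the base of $T'_i$. It contains exactly one vertex of each base. Let $P_1$ be either of the paths given by Claim 1.

The sequence $z_1,P_1,\dots,z_t,P_t$ consists of distinct vertices. Consecutive vertices are joined by an edge of $G$ or by one of the triples $T_i,T_i'$. The third vertex of such a triple lies in $Q_i-P_i$, so it is not in the sequence. We have obtained a cycle of $H$ of length at least $2K+2$. One of the two choices of $P_1$ makes it odd, a contradiction. ◇

Pairwise intersecting edges of a bipartite graph have a common vertex. So, for each block $B$ of $M$ and each component $Q$ incident with an edge of $B$, there is a vertex $s(B,Q)$ lying in the bases of all edges of $B$ at $Q$.

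Root each connected component of $M$, and call the node of a block nearest to the root its *top*. Every node is a non-top member of at most one block.

Now consider a triple $\{a,b,z\}$ represented in $B$ at $Q$, named so that $a=s(B,Q)$. Add the arc $b\to a$ if $Q$ is not the top of $B$, and the arc $z\to a$ if it is. In the first case, $b$ determines $Q$, which determines $B$. In the second, $z$ is not the top of $B$, so it determines $B$, which determines $Q$. Each vertex is therefore the tail of at most one new arc, and all triples are guarded. ∎

**Theorem 4.** *Let $H\in\mathcal H(K)$ have edges of size at most $k$. In polynomial time one can find a digraph of out-degree $O(Kk^2)$ that guards every triple contained in an edge.*

**Proof.** First let $H$ be 3-uniform, with repeated edges removed. We show that out-degree $O(K)$ suffices.

The edges that share no pair with another edge form a linear hypergraph. Among any $2K+2$ consecutive cycle lengths there is an odd one greater than $2K+1$. By [14], every nonempty subfamily of these edges therefore has a vertex of positive degree $O(K)$. Add an arc from that vertex into each of its edges, remove those edges, and repeat. This guards the linear part with out-degree $O(K)$.

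Every other edge can be written as $T=\{a,b,z\}$, where $\{a,b,z'\}$ is also an edge and $z'\ne z$. Assign each vertex independently and uniformly to one of four sets $X,Y,Z,W$, and apply Lemma 3 to $H[X\cup Y\cup Z]$. With probability $4^{-4}$ we have $a\in X$, $b\in Y$, $z\in Z$ and $z'\in W$. Then $\{a,b\}$ is an edge of the trace, so $T$ is guarded. Lemma 2 completes the 3-uniform case.

For general $k\ge3$ we sample as Clarkson and Shor do [7]. Put each vertex into $U$ independently with probability $1/k$, and guard the three-element edges of $H[U]$. Every vertex has expected out-degree $O(K/k)$. A triple $T\subseteq e$ equals $e\cap U$ with probability at least
$$k^{-3}(1-1/k)^{k-3}\ge \frac1{3k^3}.$$
Lemma 2 now gives out-degree $O(Kk^2)$.

To find such a digraph, solve a linear program with a variable $p_{vv'}\ge0$ for every ordered pair. Require the six variables of each triple contained in an edge to sum to at least 1, and minimize $\max_v\sum_{v'}p_{vv'}$. We have shown that the optimum is $O(Kk^2)$. Keep the arcs with $p_{vv'}\ge1/6$. ∎

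## 4 Rounding

We first turn Theorem 4 into a decomposition of the edges.

**Lemma 5.** *Let $H\in\mathcal H(K)$ have edges of size at most $k$, where $k\ge K$. In polynomial time one can find, for each vertex $v$, a list $\mathcal L(v)$ of at most $k^{O(K)}$ sets of size at most $k$, with the following property. For every edge $e$ and every $F\subseteq V$, the set $e\setminus F$ is covered by at most two disjoint subsets of $e$, each belonging to the list of a vertex outside $F$.*

**Proof.** No set of $2K+3$ vertices is shattered by $E$, since it would carry a cycle of length $2K+3$. By the Sauer–Shelah lemma [19], the edges have at most $(|S|+1)^{2K+2}$ distinct intersections with any set $S$.

Take the digraph of Theorem 4, of out-degree $d=O(k^3)$. Order the vertices so that each has at most $2d$ later neighbours in the underlying graph. Let $N(v)$ consist of $v$ and its later neighbours. Choose a family $\mathcal R(v)\subseteq E$ with one edge for each distinct intersection with $N(v)$, and put
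$$\mathcal L(v)=\{e\cap r,\ (e\setminus r')\cap r\ :\ r\in\mathcal R(v),\ e,r'\in E\}.$$
These lists are computable in polynomial time, and
$$|\mathcal L(v)|\le 2(2d+2)^{2K+2}(k+1)^{4K+4}=k^{O(K)}.$$

Suppose that $e\setminus F$ is nonempty, and let $v_1$ be its first vertex. Choose $r_1\in\mathcal R(v_1)$ that agrees with $e$ on $N(v_1)$, and set $P_1=e\cap r_1$. If $e\setminus F\subseteq N(v_1)$, we are done.

Otherwise let $v_2$ be the first vertex of $e\setminus(F\cup N(v_1))$. Choose $r_2\in\mathcal R(v_2)$ that agrees with $e$ on $N(v_2)$, and set $P_2=(e\setminus r_1)\cap r_2$. A vertex of $e\setminus(F\cup N(v_1)\cup N(v_2))$ would form an unguarded triple with $v_1$ and $v_2$. Hence
$$e\setminus F\subseteq e\cap(r_1\cup r_2)=P_1\cup P_2.$$
The sets $P_1\in\mathcal L(v_1)$ and $P_2\in\mathcal L(v_2)$ are disjoint, as required. ∎

The next proof selects a vertex outright when a set assigned to it is badly sampled. This device comes from quasi-uniform sampling [20, 5, 2].

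**Lemma 6.** *Let $H\in\mathcal H(K)$, $w\ge0$ and $0<\eta\le1/2$. In polynomial time one can find $\chi\in\{-1,1\}^V$ such that*
$$w\cdot\chi\le\eta\,w(V),\qquad \chi(e)\ge-\eta|e|-O\!\left(K\eta^{-1}\log(K/\eta)\right)\quad(e\in E).$$

**Proof.** Edges of size at most $K$ satisfy the inequality for every $\chi$. For $i\ge1$ put $k_i=2^iK$, and apply Lemma 5 to the edges with $k_i/2<|e|\le k_i$, if there are any. This gives lists $\mathcal L_i(v)$ of size at most $k_i^{C_1K}$, for an absolute constant $C_1$. Put
$$\lambda_i=(C_1K+1)\ln k_i+\ln(2/\eta),$$
and choose an integer $t_i$ between $\sqrt{2k_i\lambda_i}$ and twice that number.

Let $\sigma\in\{-1,1\}^V$ be uniformly random. Call $P\in\mathcal L_i(v)$ *bad* if $\sigma(P)<-t_i$. By Hoeffding's inequality, this has probability at most $\exp(-\lambda_i)$. Let $\beta_v$ be the total number of bad sets in the lists of $v$. Then
$$\mathbb E\,\beta_v\le\frac\eta2\sum_i\frac1{k_i}\le\frac\eta2 .$$
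Consequently $\Phi=\sum_vw_v(\sigma_v+2\beta_v)$ has expectation at most $\eta\,w(V)$. Its conditional expectations can be computed exactly from binomial tails. Fixing the signs one at a time, we find $\sigma$ with $\Phi\le\eta\,w(V)$.

Let $F=\{v:\beta_v>0\}$. Set $\chi=1$ on $F$ and $\chi=\sigma$ elsewhere. Then $w\cdot\chi\le\Phi$.

Consider an edge $e$ of size $m$, where $k_i/2<m\le k_i$. By Lemma 5, it is the disjoint union of a subset of $F$ and at most two sets that are not bad. Since $\chi\ge\sigma$,
$$\chi(e)\ge-2t_i\ge-C_2\sqrt{mK\ln(m/\eta)}$$
for an absolute constant $C_2$. Put $A=C_2^2K/(2\eta)$ and $m_0=2A/\eta$. The inequality of arithmetic and geometric means, together with $\ln(m/m_0)\le m/m_0$, gives
$$C_2\sqrt{mK\ln(m/\eta)}\le\frac{\eta m}2+A\ln\frac m\eta\le\eta m+A\ln\frac{m_0}\eta .$$
The last term is $O(K\eta^{-1}\log(K/\eta))$. ∎

We now round one binary digit at a time, as in [16].

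**Theorem 7.** *For $0<\varepsilon\le1/2$ there is a positive integer $B=O(K\varepsilon^{-1}\log(K/\varepsilon))$ with the following property. Given $H\in\mathcal H(K)$ and rational $x,w\ge0$, one can find in polynomial time integer vectors $z^+,z^-$ between $\lfloor x\rfloor$ and $\lceil x\rceil$ such that, for every edge $e$,*
$$w\cdot z^+\le(1+\varepsilon)\,w\cdot x,\qquad z^+(e)\ge(1-\varepsilon)\,x(e)-B,$$
$$w\cdot z^-\ge(1-\varepsilon)\,w\cdot x,\qquad z^-(e)\le(1+\varepsilon)\,x(e)+B.$$

**Proof.** It is enough to round $x-\lfloor x\rfloor$, so assume $x\in[0,1)^V$. Round each coordinate up to a multiple of $2^{-L}$, obtaining $x^L$. For some $L$ polynomial in the input size, $x\le x^L\le(1+\varepsilon/4)x$. Put $\eta_j=\varepsilon2^{-\lceil j/2\rceil}/8$, so that $\sum_{j\ge1}\eta_j=\varepsilon/4$.

For $j=L,\dots,1$, suppose that $x^j\in[0,1]^V$ and that $2^jx^j$ is integral. Let $U_j$ be the set of vertices at which $2^jx^j$ is odd. Apply Lemma 6 to $H[U_j]$ with $\eta_j$, extend $\chi$ by zero, and set $x^{j-1}=x^j+2^{-j}\chi$. Then $x^{j-1}\in[0,1]^V$, the vector $2^{j-1}x^{j-1}$ is integral, and zero coordinates stay zero.

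Since $x^j\ge2^{-j}$ on $U_j$, we have
$$w\cdot x^{j-1}\le(1+\eta_j)\,w\cdot x^j,\qquad x^{j-1}(e)\ge(1-\eta_j)\,x^j(e)-B_j,$$
where $B_j=O(2^{-j}K\eta_j^{-1}\log(K/\eta_j))$. Moreover,
$$\sum_jB_j=O\Big(K\varepsilon^{-1}\sum_j2^{-j/2}\big(j+\log(K/\varepsilon)\big)\Big)=O\big(K\varepsilon^{-1}\log(K/\varepsilon)\big).$$
Take $z^+=x^0$. Its bounds follow from $(1+\varepsilon/4)\prod_j(1+\eta_j)\le1+\varepsilon$ and $\prod_j(1-\eta_j)\ge1-\varepsilon/4$.

For $z^-$, begin by rounding down, with $x^L\ge(1-\varepsilon/4)x$, and use $x^{j-1}=x^j-2^{-j}\chi$. Now
$$w\cdot x^{j-1}\ge(1-\eta_j)\,w\cdot x^j,\qquad x^{j-1}(e)\le(1+\eta_j)\,x^j(e)+B_j.$$
The same estimates apply, with $B\ge2\sum_jB_j$. ∎

## 5 Approximating the programs

It remains to remove the additive error $B$. For packing we need a colouring lemma.

**Lemma 8.** *Let $H\in\mathcal H(K)$ have edges of size at most $k$. In polynomial time one can colour $V$ with $O(K^2k^2)$ colours so that no edge contains two vertices of the same colour.*

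**Proof.** Properly colour the underlying graph of the digraph from Theorem 4 with $O(Kk^2)$ colours. Each colour class $U$ meets each edge in at most two vertices, and the two-element edges of $H[U]$ form a graph in $\mathcal G(K)$.

Colour this graph by depth in a depth-first search forest, modulo $2K+2$. Every edge joins an ancestor to a descendant. A monochromatic edge would therefore close an odd cycle of length at least $2K+3$, so the colouring is proper. The pairs of colours give the required colouring. ∎

**Theorem 9.** *Let $K\ge2$ and $H\in\mathcal H(K)$. In deterministic polynomial time, with an exponent independent of $K$, one can find*

*(a) a solution of (1) within a factor $O(K\log K)$ of the optimum of its linear relaxation;*

*(b) a solution of (2) within a factor $O(K^4\log^2K)$ of the optimum of its linear relaxation.*

**Proof.** Let $x$ be an optimal solution of the relaxation, and put $f=x-\lfloor x\rfloor$. We use Theorem 7 with $\varepsilon=1/2$, so $B=O(K\log K)$.

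(a) Put $\gamma=2B+2$ and $S=\{v:f_v\ge1/\gamma\}$. Apply Theorem 7 to the vector that equals $\gamma f$ outside $S$ and zero on $S$. Set
$$y=\lfloor x\rfloor+\mathbf 1_S+z^+.$$
Then $y\le\lceil x\rceil\le u$ and $w\cdot y\le\frac32\gamma\,w\cdot x$.

For an edge $e$, let $d=b_e-\lfloor x\rfloor(e)-|e\cap S|$. This is an integer, and $d\le f(e\setminus S)$. If $d\le0$, the constraint of $e$ holds already. If $d\ge1$, then
$$z^+(e)\ge\tfrac12\gamma d-B=(B+1)d-B\ge d.$$
Hence $y$ is feasible.

(b) If $w\cdot\lfloor x\rfloor\ge\frac12w\cdot x$, return $\lfloor x\rfloor$. Otherwise apply Theorem 7 to $f/3$. The vector $z^-$ is the indicator of a set $Z$ contained in the support of $x$, and
$$w(Z)\ge\frac{w\cdot x}{12},\qquad |e\cap Z|\le\frac{b_e}2+B\quad(e\in E).$$
Every subset of $Z$ satisfies the upper bounds, the constraints with $b_e=0$, and the constraints with $b_e\ge2B$.

The remaining edges meet $Z$ in fewer than $2B$ vertices. Apply Lemma 8 to their traces on $Z$. Each of the $O(K^2B^2)$ colour classes is feasible, and we return the heaviest. ∎

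Suppose that $H$ has no empty edge and that $w$ is integral. Let $\tau_w$ be the least weight of a set of vertices meeting every edge. Let $\nu_w$ be the largest size of a multiset of edges that uses each vertex $v$ at most $w_v$ times. For balanced hypergraphs, $\tau_w=\nu_w$ [10].

**Corollary 10.** *Let $K\ge2$, let $H\in\mathcal H(K)$ have no empty edge, and let $w\in\mathbb Z^V_{\ge0}$. Then*
$$\nu_w\le\tau_w\le O(K^5\log^3K)\,\nu_w.$$

**Proof.** The two linear relaxations are dual to each other. Apply Theorem 9(a) to $H$, and Theorem 9(b) to its transpose, which also belongs to $\mathcal H(K)$. ∎

**Corollary 11.** *Let $K\ge2$ and $H\in\mathcal H(K)$, and let $\varepsilon$ and $B$ be as in Theorem 7. If $u=\infty$ and $b_e\ge B/\varepsilon$ for every edge, then (1) and (2) can be solved in polynomial time within a factor $1+O(\varepsilon)$ of their linear relaxations.*

**Proof.** Let $x$ be an optimal solution of the relaxation. For (1), apply Theorem 7 to $\frac{1+\varepsilon}{1-\varepsilon}x$. Then $z^+(e)\ge(1+\varepsilon)b_e-B\ge b_e$. For (2), apply it to $\frac{1-\varepsilon}{1+\varepsilon}x$. Then $z^-(e)\le(1-\varepsilon)b_e+B\le b_e$. In both cases the loss in the objective is a factor $1+O(\varepsilon)$. ∎

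## References

[1] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237 (2000).

[2] N. Bansal, K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. *ESA* 2012.

[3] C. Berge. Balanced matrices. *Math. Programming* 2 (1972).

[4] C. Berge, M. Las Vergnas. Sur un théorème du type König pour hypergraphes. *Ann. New York Acad. Sci.* 175 (1970).

[5] T. M. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA* 2012.

[6] M. Choi, M. Gorsky, G. Kim, C. McFarland, S. Wiederrecht. Odd-cycle-packing-treewidth: On the maximum independent set problem in odd-minor-free graph classes. arXiv:2511.10019.

[7] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4 (1989).

[8] G. Ding, P. Seymour, P. Winkler. Bounding the vertex cover number of a hypergraph. *Combinatorica* 14 (1994).

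[9] S. Fiorini, G. Joret, S. Weltge, Y. Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. arXiv:2106.05947.

[10] D. R. Fulkerson, A. J. Hoffman, R. Oppenheim. On balanced matrices. *Math. Programming Study* 1 (1974).

[11] M. Grötschel, G. L. Nemhauser. A polynomial algorithm for the max-cut problem on graphs without long odd cycles. *Math. Programming* 29 (1984).

[12] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987).

[13] W.-L. Hsu, Y. Ikura, G. L. Nemhauser. A polynomial algorithm for maximum weighted vertex packings on graphs without long odd cycles. *Math. Programming* 20 (1981).

[14] T. Jiang, J. Ma, L. Yepremyan. Linear cycles of consecutive lengths. *J. Combin. Theory Ser. B* 163 (2023).

[15] M. Kamiński. Quadratic programming on graphs without long odd cycles. Manuscript.

[16] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7 (1986).

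[17] W. Mader. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg* 37 (1972).

[18] J. Pach, G. Tardos, G. Tóth. Indecomposable coverings. *Canad. Math. Bull.* 52 (2009).

[19] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).

[20] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC* 2010.
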